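\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Beyond Strictly Restricted Opponents:\\ Optimal Convergence Exponents for Opportunistic Approachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study opportunistic approachability in finite games. The learner must steer its average vector payoff to a target that depends on an unknown convex set $Q$ to which the opponent's play is restricted. Recent work obtains the rate $\tilde O(T^{-1/3})$ when the observed actions themselves lie in $Q$. In the two original models of Bernstein, Mannor, and Shimkin, however, the restriction is hidden. It applies either to the opponent's mixed actions, of which only samples are seen, or to the averages of its actions over unknown windows. We determine the optimal convergence exponent in both models for $\alpha$-H\"older response functions. For sampled actions, the rate is $T^{-\alpha/(2+2\alpha)}$. For windows of length at most $\tau\ge2$, the rate is $(\tau/T)^{\alpha/(1+2\alpha)}$, which we attain up to a logarithm through a new loss bound for the \textsc{Expert} problem. Our lower bounds use games that do not depend on the horizon: for every $\delta>0$, there is one finite game with five objectives in which no policy improves the exponent by more than $\delta$. For $\alpha=1$, the response function in these games is affine. Thus hiding the opponent's mixed actions lowers the achievable exponent from at least $1/3$ to $1/4$, however smooth the response is.
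\end{abstract}

\section{Introduction}

Approachability is a basic model of online learning with several objectives \citep{blackwell}. A learner and an opponent have finite action sets $\A$ and $\B$. A known payoff function $u:\A\times\B\to\R^d$, with $\|u\|_2\le1$, is extended bilinearly to the simplices $\Delta_\A$ and $\Delta_\B$. On round $1\le t\le T$, the learner picks $p_t\in\Delta_\A$ and then observes the opponent's action $\ell_t\in\Delta_\B$. The learner's preferences are given by a \emph{response function} $p^\star:\Delta_\B\to\Delta_\A$. For a non-empty closed convex set $Q\subseteq\Delta_\B$, define
\begin{equation}
F(q)=u(p^\star(q),q),\qquad S(Q)=\overline{\mathrm{conv}}\{F(q):q\in Q\}.
\end{equation}
Blackwell's theorem shows that the average payoff can be driven to $S(\Delta_\B)$ at the rate $O(T^{-1/2})$.

\emph{Opportunistic} approachability, introduced by \citet{bms}, asks for more. If the opponent happens to be restricted to a set $Q$, the learner should approach the smaller target $S(Q)$ without being told $Q$. Applications include regret minimization under constraints \citep{bms} and adaptive conformal inference \citep{principato}. The error of a policy is
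\begin{equation}
\Err_T(Q)=\dist\Big(\frac1T\sum_{t=1}^Tu(p_t,\ell_t),\,S(Q)\Big),
\end{equation}
where $\dist$ is the Euclidean distance. We write $\dist_1$ for the $\ell_1$ distance.

The opponent is \emph{strictly} restricted if $\ell_t\in Q$ on every round. When only pure actions are observed, this notion is weak: an opponent who tosses a fixed biased coin is strictly restricted only to the whole simplex. \citet{bms} therefore considered \emph{statistically} and \emph{empirically} restricted opponents. We use the following finite-horizon forms of their two notions.

\begin{definition}[Sampled model]
On each round, the opponent picks a mixed action $q_t$, possibly depending on the past, and draws $b_t\sim q_t$. The learner observes only the vertex $\ell_t=e_{b_t}$. The opponent is restricted to $Q$ if $q_t\in Q$ for all $t$.
\end{definition}

\begin{definition}[Windowed model]
The opponent is restricted to $Q$ with window length $\tau$ if $[T]$ can be partitioned into intervals of length at most $\tau$, on each of which the average of $\ell_t$ lies in $Q$. The learner knows $\tau$ but not the partition.
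\end{definition}

In both models, the learner can locate points of $Q$ only approximately. For a discontinuous response, this rules out finite-time guarantees; see \citet[Section 2.3]{marinov} for an example. We therefore make the following assumption.

\begin{assumption}[H\"older response]\label{holder}
For some $\alpha\in(0,1]$ and $H\ge0$, we have $\|p^\star(q)-p^\star(q')\|_1\le H\|q-q'\|_1^\alpha$ for all $q,q'$. Consequently, $\|F(q)-F(q')\|_2\le G\|q-q'\|_1^\alpha$ with $G=H+2$.
\end{assumption}

\paragraph{Goal:} For each model, we seek the best convergence exponent that is achievable in every finite game satisfying Assumption \ref{holder}. The constant in the rate may depend on the game arbitrarily. Hence, a lower bound must keep the game and the response fixed while $T$ grows.

\subsubsection*{Background and Our Contribution}

The policies of \citet{bms} respond to calibrated forecasts, and their guarantees are asymptotic. The rates supplied by standard calibration algorithms have exponents of order $1/|\B|$. Recently, \citet{marinov} obtained the rate $\tilde O(T^{-1/3})$ against strictly restricted opponents, and asked whether the statistical version of the problem is fundamentally harder. Their own finite-time version of it allows a fraction of the observed actions to be outliers. To our knowledge, the optimal rates in the two original models have remained open.

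We determine the optimal exponents in both original models (Table \ref{tab}). In the sampled model, the exponent is $\alpha/(2+2\alpha)$. Here the upper bound is a short analysis of a known block policy, and our contribution is the lower bound (Theorem \ref{lb-sampled}). It gives a single finite game with an \emph{affine} response in which the rate $\tilde O(T^{-1/3})$ is achievable if the mixed actions are revealed, while every policy has error $\Omega(T^{-1/4-\delta})$ if they are only sampled. Thus, under the original definition, the statistical problem is strictly harder than the strict one.

In the windowed model, the optimal rate is $(\tau/T)^{\alpha/(1+2\alpha)}$, and both bounds are new (Theorems \ref{ub} and \ref{lb-window}). The usual analysis of block policies stops at $T^{-1/4}$, because it pays $\sqrt n$ regret in every block of $n$ rounds. Section \ref{prelims} replaces this regret bound by a logarithmic bound against a different benchmark. Section \ref{upper} proves the two upper bounds. Section \ref{lift} reduces the lower bounds to the construction of scalar games, which we give in Sections \ref{sampled} and \ref{window}.

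\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Opponent & Response & Upper bound & Lower bound\\
\midrule
\citet{bms} & Sampled, windowed & Regular & $o(1)$ & --\\
\citet{marinov} & Strict & Any & $\tilde O(T^{-1/3})$ & --\\
\citet{marinov} & $\varepsilon T$ outliers & Any & $\tilde O(T^{-1/3}+\varepsilon^{1/3})$ & --\\
\textbf{This paper} & Sampled & Affine & $O(T^{-1/4})$ & $\Omega(T^{-1/4-\delta})$\\
\textbf{This paper} & Sampled & $\alpha$-H\"older & $O(T^{-\frac{\alpha}{2+2\alpha}})$ & $\Omega(T^{-\frac{\alpha}{2+2\alpha}-\delta})$\\
\textbf{This paper} & Windowed & Affine & $\tilde O((\tau/T)^{1/3})$ & $\Omega((\tau/T)^{1/3+\delta})$\\
\textbf{This paper} & Windowed & $\alpha$-H\"older & $\tilde O((\tau/T)^{\frac{\alpha}{1+2\alpha}})$ & $\Omega((\tau/T)^{\frac{\alpha}{1+2\alpha}+\delta})$\\
\bottomrule
\end{tabular}
\caption{Rates of opportunistic approachability. Constants depend on the game, and $\tilde O(\cdot)$ suppresses logarithms of $T$. For each $\delta>0$, each lower bound holds in one game that depends on neither $T$ nor $\tau\ge2$.}
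\label{tab}
\end{table}

\paragraph{Intuition for the results:} Consider the sampled model with $\alpha=1$. Averaging $n$ consecutive observations locates a point of $Q$ to within $n^{-1/2}$. To use the corresponding target, the learner optimizes one fixed linear combination of its objectives during these $n$ rounds. Updating the combination only $T/n$ times costs $\sqrt{n/T}$, and the two terms balance at $T^{-1/4}$.

One may hope to do better in two ways. The first is to pool observations from different parts of the horizon. We prevent this by letting the relevant combination of the objectives evolve as a martingale, in such a way that any target obtained by pooling is too ambitious to be useful. The second is to exploit a smooth response, so that estimation errors cancel to first order. We prevent this by hiding a small bias under the sampling noise. The bias is nearly unpredictable from the past, but is correlated with the opponent's later actions at every time scale.

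\subsection{Prior work}

\citet{bs} gave a policy with rate $O(T^{-1/2})$ that accesses the target only through the response function, when the opponent's action set is known. \citet{abh} reduced approachability to online linear optimization over directions. For unknown games, \citet{mps} obtained the rate $T^{-1/4}$ by running a scalar regret minimizer in blocks and changing the direction between blocks.

The work closest to ours is that of \citet{marinov}. They developed a general framework with an outer learner for the direction and an inner learner for each block, and our policy is an instance of it. They also obtained the rate $T^{-1/2}$ against strictly restricted opponents of dimension at most two. We do not study their outlier model. Benchmarks that satisfy a constraint only in aggregate over windows appear in constrained online optimization \citep{liakopoulos}. The use of a slowly revealed martingale in our lower bounds is in the tradition of repeated games with incomplete information \citep{am}.

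\section{Preliminaries: A Worst-Interval Loss Bound for the \textsc{Expert} Problem}\label{prelims}

In the \textsc{Expert} problem with $N$ experts and horizon $n$, the learner picks $p_t\in\Delta_N$, observes $g_t\in[-1,1]^N$, and loses $\langle g_t,p_t\rangle$. The Hedge algorithm guarantees \citep[Theorem 2.2]{cbl}
\begin{equation}\label{hedge}
\sum_{t=1}^n\langle g_t,p_t\rangle\le\min_{p\in\Delta_N}\sum_{t=1}^n\langle g_t,p\rangle+\sqrt{2n\ln N}.
\end{equation}
We will need a much smaller additive term, and can afford a weaker benchmark in return. We charge each comparator its average loss on its worst interval, after deducting an allowance $\Gamma$:
\begin{equation}\label{hstar}
h^\star=\min_{p\in\Delta_N}\ \max_{I}\ \frac1{|I|}\Big(\sum_{t\in I}\langle g_t,p\rangle-\Gamma\Big).
\end{equation}
Here $I$ ranges over the non-empty intervals of $[n]$.

Our policy keeps a backlog for every pair $(p,h)\in\K_0:=\Delta_N\times[-2,2]$, where $h$ is a guess for $h^\star$. A pair is discarded once its backlog exceeds $\Gamma$:
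\begin{equation}\label{backlog}
B_0=0,\qquad B_t(p,h)=\big(B_{t-1}(p,h)+\langle g_t,p\rangle-h\big)^+,\qquad \K_t=\K_{t-1}\cap\{B_t\le\Gamma\}.
\end{equation}

\begin{theorem}\label{expert}
Let $1\le\Gamma\le n$. Let $\nu_t$ be the distribution on $\K_{t-1}$ with density proportional to $\exp(-th/(4\Gamma))$, and play $p_t=\E_{\nu_t}[p]$. Then, for every loss sequence,
\[
\sum_{t=1}^n\langle g_t,p_t\rangle\le nh^\star+12N\Gamma\ln(en).
\]
\end{theorem}
The proof is given in Appendix \ref{expert-proof}.

\textbf{Remark:} The set $\K_t$ is a polytope with $O(n^2+N)$ facets, and $\nu_t$ is log-concave. Hence $p_t$ can be computed to accuracy $1/n$, with high probability, in time polynomial in $N$ and $n$ \citep{lv}. Since $\nu_t$ does not depend on the learner's earlier actions, this approximation adds only $O(1)$ to the loss.

\section{Upper Bounds for Sampled and Windowed Opponents}\label{upper}

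\subsection{An Online Policy for Both Models}

Fix a block length $n\le T$ and let $J=\lfloor T/n\rfloor$. During block $j$, the learner keeps a direction $\lambda_j$ in the unit ball and runs an \textsc{Expert} policy on the losses $g_t(a)=\langle\lambda_j,u(a,\ell_t)\rangle$, $a\in\A$. At the end of the block, it chooses a point $\hat\ell_j\in\Delta_\B$ and forms the residual
\begin{equation}\label{resid}
Z_j=\frac1n\sum_{t\in\text{block }j}u(p_t,\ell_t)-F(\hat\ell_j).
\end{equation}
Note that $\|Z_j\|_2\le2$. The directions are updated by projected online gradient ascent from $\lambda_1=0$, with step size $\eta=1/(2\sqrt J)$. Its regret over the unit ball is at most $\frac1{2\eta}+\frac\eta2\sum_j\|Z_j\|_2^2\le2\sqrt J$ \citep{zinkevich}. Therefore,
\[
\Big\|\sum_jZ_j\Big\|_2\le2\sqrt J+\sum_j\langle\lambda_j,Z_j\rangle .
\]
The function $\dist(\cdot,S(Q))$ is convex and $1$-Lipschitz, and the last $T-Jn$ rounds add at most $2n/T$ to the error. Since $J\ge T/(2n)$, we obtain the following decomposition for every $Q$:
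\begin{equation}\label{decomp}
\Err_T(Q)\le5\sqrt{\frac nT}+\frac1J\sum_{j=1}^J\Big(\langle\lambda_j,Z_j\rangle+\dist\big(F(\hat\ell_j),S(Q)\big)\Big).
\end{equation}
Algorithm \ref{alg} specifies the inner policy and the point $\hat\ell_j$ in each model. We write $\bar\ell_I$ for the average of $\ell_t$ over an interval $I$.

\begin{algorithm}[ht]
\caption{Opportunistic policy for sampled and windowed opponents}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Block length $n$. In the windowed model, also the allowance $\Gamma=nG(4\tau/n)^\alpha$.
\State \textbf{Initialization:} $\lambda_1\gets0$, $J\gets\lfloor T/n\rfloor$.
\For{$j=1,\dots,J$}
\If{the model is sampled}
\State Run a fresh copy of Hedge for $n$ rounds. Let $\hat\ell_j$ be the average of $\ell_t$ over the block.
\Else
\State Run a fresh copy of the policy of Theorem \ref{expert} for $n$ rounds.
\State By linear programming, find a distribution $\mu$ over the intervals of the block maximizing
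\[\min_{a\in\A}\ \E_{I\sim\mu}\big[\langle\lambda_j,u(a,\bar\ell_I)\rangle-\Gamma/|I|\big].\]
\State Set $\hat\ell_j=\E_{I\sim\mu}[\bar\ell_I]$.
\EndIf
\State Compute $Z_j$ from Eqn.\ \eqref{resid}. Project $\lambda_j+Z_j/(2\sqrt J)$ onto the unit ball to get $\lambda_{j+1}$.
\EndFor
\State Play arbitrarily on the remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ub}
Under Assumption \ref{holder}, Algorithm \ref{alg} has the following guarantees.
\begin{enumerate}
\item In the sampled model, let $\varepsilon=\E\frac1T\sum_t\dist_1(q_t,Q)$. Then
\[
\E\,\Err_T(Q)\le5\sqrt{n/T}+\sqrt{2\ln|\A|/n}+G(|\B|/n)^{\alpha/2}+G(2\varepsilon)^\alpha.
\]
For $n=\lceil T^{1/(1+\alpha)}\rceil$, this is $O(T^{-\alpha/(2+2\alpha)}+\varepsilon^\alpha)$.
\item In the windowed model, if the opponent is restricted to $Q$ and $4\tau\le n\le T$, then
\[
\Err_T(Q)\le5\sqrt{n/T}+12|\A|G(4\tau/n)^\alpha\ln(en).
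\]
For $4\tau\le T$ and $n=\lceil(4\tau)^{2\alpha/(1+2\alpha)}T^{1/(1+2\alpha)}\rceil$, this is $O((\tau/T)^{\alpha/(1+2\alpha)}\ln T)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{ub}}

It suffices to bound the summands in Eqn.\ \eqref{decomp}.

\paragraph{1. The sampled model:} Taking the comparator $p^\star(\hat\ell_j)$ in Eqn.\ \eqref{hedge} gives $\langle\lambda_j,Z_j\rangle\le\sqrt{2\ln|\A|/n}$. Let $\bar q_j$ be the average of $q_t$ over block $j$. By Assumption \ref{holder},
\[
\dist(F(\hat\ell_j),S(Q))\le G\|\hat\ell_j-\bar q_j\|_1^\alpha+G\,\dist_1(\bar q_j,Q)^\alpha.
\]
The vectors $\ell_t-q_t$ are martingale differences with $\E\|\ell_t-q_t\|_2^2\le1$. Hence $\E\|\hat\ell_j-\bar q_j\|_1\le\sqrt{|\B|/n}$. Since $Q$ is convex and $Jn\ge T/2$, we also have $\E\frac1J\sum_j\dist_1(\bar q_j,Q)\le2\varepsilon$. The claim follows from the concavity of $x\mapsto x^\alpha$.

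\paragraph{2. The windowed model:} We have $\Gamma\ge1$. We may assume $\Gamma\le n$, since otherwise the claimed bound exceeds $2$. Let $q_t\in Q$ be the average action over the window containing round $t$. An interval $I$ consists of complete windows and at most two partial ones, so
\begin{equation}\label{disc}
\|\bar\ell_I-\bar q_I\|_1\le4\tau/|I|.
\end{equation}
Fix a block $j$ and put $\chi=\E_{I\sim\mu}[1/|I|]\ge1/n$. By the minimax theorem, the value of the linear program equals the benchmark $h^\star$ of Eqn.\ \eqref{hstar}. Bounding the minimum over actions by its value at $p^\star(\hat\ell_j)$, we get $h^\star\le\langle\lambda_j,F(\hat\ell_j)\rangle-\Gamma\chi$. Theorem \ref{expert} then yields
\begin{equation}\label{slack}
\langle\lambda_j,Z_j\rangle\le12|\A|\frac\Gamma n\ln(en)-\Gamma\chi.
\end{equation}
By Eqn.\ \eqref{disc}, $\hat\ell_j$ is within $4\tau\chi$ of the point $\E_{I\sim\mu}[\bar q_I]\in Q$. Since $n\chi\ge1$,
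\begin{equation}\label{pay}
\dist(F(\hat\ell_j),S(Q))\le G(4\tau/n)^\alpha(n\chi)^\alpha\le G(4\tau/n)^\alpha\,n\chi=\Gamma\chi.
\end{equation}
The terms $\Gamma\chi$ cancel when we add \eqref{slack} and \eqref{pay}, which proves the claim. \hfill$\square$

\section{From Scalar Games to Hard Finite Games}\label{lift}

In this section, we build a finite game in which pooling across different stages of the horizon is useless. Fix $\delta\in(0,1)$ and put $K=\lceil100^{1/\delta}\rceil$. From now on, $c$ and $C$ denote positive constants that may depend on $\alpha$, $\delta$, and the game, but not on $T$, $\tau$, or the policy. We use two lemmas, both proved in Appendix \ref{aux}.

\begin{lemma}[Comparisons in fixed dimension]\label{order}
There is a biaffine function $\phi:\R^{K+1}\times\R^{K+1}\to\R$ with $\phi(x,x')=-\phi(x',x)$ and the following property. For every integer $R\ge1$, there are points $x(-R),\dots,x(R)\in[-1,1]^{K+1}$ such that
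\[
\phi(x(i),x(i'))\ge\gamma_R:=(2R+1)^{-\delta}/200\qquad\text{whenever }i<i'.
\]
Each function $\phi(\cdot,x(i))$ has linear coefficients in $[-1,1]$ and constant term in $[-\frac13,\frac13]$.
\end{lemma}

\begin{lemma}[A self-avoiding martingale]\label{walk}
For every $M\ge7$, there are an integer $R=O(\sqrt M\ln M)$ and a martingale $c_1,\dots,c_M$ in $\{-R,\dots,R\}^3$ whose values are pairwise distinct with probability at least $1-M^{-2}$.
\end{lemma}

\paragraph{Construction:} A \emph{core} consists of a biaffine function $V:\R^{m_0}\times\R^{k_0}\to\R$ and a map $\rho:[-1,1]^{k_0}\to[-1,1]^{m_0}$. We write $f(z)=V(\rho(z),z)$.

Put $D=3(K+1)$, $m=D+m_0$, and $k=2D+1+k_0$. View $y,x\in\R^D$ as triples of vectors in $\R^{K+1}$, and let $\Phi(y,x)=(\phi(y_i,x_i))_{i=1}^3$. Identify an affine function $o$ on $\R^D$ with its $D+1$ coefficients. Define the biaffine map $U:\R^m\times\R^k\to\R^5$ by
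\begin{equation}
U\big((y,w),(x,o,z)\big)=\big(o(y),\ \Phi(y,x),\ V(w,z)\big).
\end{equation}
The \emph{lifted game} has action sets $\A=\{\pm me_i:i\in[m]\}$ and $\B=\{\pm1\}^k$. Its payoff is $u=U/C_0$, where $C_0=\max_{\A\times\B}\|U\|_2$. Since $U$ is biaffine, the payoff of a pair of mixed actions depends only on their means.

If $q$ has mean $(x,o,z)$, put $\zeta=(x,\rho(z))$ and let $p^\star(q)$ give probability $(1\pm\zeta_i)/(2m)$ to $\pm me_i$. The mean of $p^\star(q)$ is $\zeta$. Thus $p^\star$ is affine, or $\alpha$-H\"older, whenever $\rho$ is. Since $\Phi(x,x)=0$,
\begin{equation}\label{Flift}
C_0F(q)=\big(o(x),\ 0,\ f(z)\big).
\end{equation}

\begin{definition}[Core plan]
An $(M,\sigma,\Lambda)$-plan consists of a fixed partition of $[T]$ into $M\ge7$ consecutive stages, a random sign $s$, random \emph{hidden} vectors $z_t\in[-1,1]^{k_0}$, and \emph{observed} vectors $\tilde z_t\in[-1,1]^{k_0}$. In the sampled model, given $s$ and $(z_t)$, all coordinates of $(\tilde z_t)$ are independent signs with means $(z_t)$. In the windowed model, for every realization, $[T]$ has a partition into intervals of length at most $\tau$ on each of which $z_t$ and $\tilde z_t$ have equal sums. We require two conditions.
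\begin{itemize}
\item[(C1)] For every probability vector $\omega$ on $[T]$ whose heaviest stage has weight $\Omega$,
\[s\,f\Big(\sum_t\omega_tz_t\Big)\le-\sigma+\Lambda(1-\Omega).\]
\item[(C2)] $\E[s\,V(w_t,\tilde z_t)]\ge-\sigma/2$ for every $t$ and every $w_t\in[-m,m]^{m_0}$ computed from $\tilde z_1,\dots,\tilde z_{t-1}$ and independent randomness.
\end{itemize}
\end{definition}

\paragraph{The opponent:} Given a plan, draw the martingale of Lemma \ref{walk} independently of it. For stage $j$, define
\[
\theta_j=c_j/R,\qquad X_j=\big(x(c_{j,1}),x(c_{j,2}),x(c_{j,3})\big),\qquad o_j(y)=-\langle\theta_j,\Phi(y,X_j)\rangle .
\]
By Lemma \ref{order}, the coefficients of $o_j$ lie in $[-1,1]$. For a round $t$ in stage $j$, let $q_t$ be the product distribution on $\B$ with mean $(X_j,o_j,z_t)$. Let $Q$ consist of all mixed actions whose means lie in the convex hull of these $T$ vectors.

In the sampled model, the opponent plays $q_t$. In the windowed model, $\ell_t$ is the product distribution with mean $(X_j,o_j,\tilde z_t)$. In both cases, the opponent is restricted to $Q$ and ignores the learner's actions. We will separate the learner's payoff from $S(Q)$ along the direction
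\[
\lambda=(1,\theta_M,\kappa s),\qquad\kappa=\min\Big\{1,\frac{\gamma_R}{2R\Lambda}\Big\},\qquad\|\lambda\|_2\le\sqrt5 .
\]

\paragraph{1. Bounding the target:} Suppose that the values $c_j$ are distinct. For $i\ne j$, Lemma \ref{order} shows that a coordinate in which $c_i$ and $c_j$ differ contributes at most $-\gamma_R/R$ to $\langle\theta_i-\theta_j,\Phi(X_i,X_j)\rangle$. The other coordinates contribute zero.

Now take $q\in Q$. Its mean $(x,o,z)$ is a convex combination with weights $\omega_t$. Let $\Omega_j$ be the weight of stage $j$, and let $\Omega=\max_j\Omega_j$. By antisymmetry,
\[
o(x)=-\sum_{i,j}\Omega_i\Omega_j\langle\theta_j,\Phi(X_i,X_j)\rangle=\sum_{i<j}\Omega_i\Omega_j\langle\theta_i-\theta_j,\Phi(X_i,X_j)\rangle\le-\frac{\gamma_R}{2R}(1-\Omega),
\]
where we used $2\sum_{i<j}\Omega_i\Omega_j=1-\sum_j\Omega_j^2\ge1-\Omega$. Together with Eqn.\ \eqref{Flift}, (C1), and the choice of $\kappa$, this gives $C_0\langle\lambda,F(q)\rangle\le-\kappa\sigma$. Accounting for the event that two values $c_j$ coincide, we have
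\begin{equation}\label{target}
C_0\,\E\max_{v\in S(Q)}\langle\lambda,v\rangle\le-\kappa\sigma+CM^{-2}.
\end{equation}

\paragraph{2. Bounding the payoff:} Let $(y_t,w_t)$ be the mean of the learner's action on a round $t$ of stage $j$. Averaging over the sampling noise of that round, if there is any, we get
\[
C_0\,\E\langle\lambda,u(p_t,\ell_t)\rangle=\E\langle\theta_M-\theta_j,\Phi(y_t,X_j)\rangle+\kappa\,\E[s\,V(w_t,\tilde z_t)].
\]
The vector $\Phi(y_t,X_j)$ is a function of $c_1,\dots,c_j$ and of randomness independent of the martingale. Hence the first term is zero. By (C2), the second is at least $-\kappa\sigma/2$.

We now average over $t$, subtract \eqref{target}, and divide by $\sqrt5C_0$. Since $\gamma_R/R\ge cM^{-1/2-\delta}$, fixing a suitable realization of the opponent's random choices gives the following reduction.

\begin{proposition}\label{reduction}
Suppose that a core has an $(M,\sigma,\Lambda)$-plan for the horizon $T$. Then, for every policy in the lifted game, there are a set $Q$ and an oblivious opponent restricted to $Q$, in the same model as the plan, such that
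\[
\E\,\Err_T(Q)\ge c\min\Big\{\sigma,\ \frac\sigma\Lambda M^{-1/2-\delta}\Big\}-CM^{-2}.
\]
\end{proposition}

\section{Lower Bounds for Sampled Opponents}\label{sampled}

We may assume that $\delta<\alpha/2$ and that $T$ is large. Put $n=\lceil T^{1/(1+\alpha)}\rceil$ and split the horizon into $M=\lceil T/n\rceil$ stages of length at most $n$.

We use the following standard estimate. Consider two families of independent signs with means $x_i$ and $x_i'$, where for each $i$ the two means are equal or both lie in $[-\frac12,\frac12]$. For each differing pair, the Kullback--Leibler divergence is at most the chi-square divergence, which is at most $\frac43(x_i-x_i')^2$. By Pinsker's inequality, the total variation distance between the families satisfies
\begin{equation}\label{tv}
\mathrm{TV}\le\Big(\sum_i(x_i-x_i')^2\Big)^{1/2}.
\end{equation}

\subsection{Affine Responses}

\paragraph{Construction:} Here $\alpha=1$. The core vector is $z=(v,\epsilon,\psi)$, where $v\in\R^K$, $\epsilon\in\R$, and $\psi$ is an affine function on $\R^{K+1}$. We set
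\[
V(w,z)=\psi(w),\qquad\rho(z)=(v,\epsilon),\qquad s=1 .
\]
The stages are generated independently, so we describe one of them. Let $L=\lceil\log_Kn\rceil$ and $\gamma=100^{-L}/4\ge n^{-\delta}/400$. Number the rounds of the stage from zero, and write $t$ in base $K$ as $a_1\cdots a_L$, most significant digit first. Draw an independent uniform sign $\xi(\cdot)$ for every non-empty digit string, and an independent uniform sign $\epsilon_t$ for every round. Indexing the coordinates of $\R^K$ by the digits, define
\[
v_t=\sum_{l=1}^L10^{-l}\sum_{a<a_l}\xi(a_1\cdots a_{l-1}a)\,e_a,\qquad h_t=\sum_{l=1}^L10^{-l}\,\xi(a_1\cdots a_l)\,e_{a_l}.
\]
Each digit string labels an interval of rounds. The vector $v_t$ carries signs of completed intervals, while $h_t$ carries the signs of the intervals still in progress. We have $\|v_t\|_\infty\le1/9$ and $\|h_t\|_1\le1/9$. The hidden vector is $z_t=(v_t,\epsilon_t,\psi_t)$, where
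\[
\psi_t(v,\epsilon)=-r\langle h_t,v-v_t\rangle-\sigma\epsilon_t\epsilon,\qquad r=\frac{\gamma}{8m\sqrt n},\qquad\sigma=\frac{r\gamma}4 .
\]

\paragraph{Verifying (C1):} Let $t<t'$ lie in the same stage, and let their digits first differ at level $l$, with values $a<a'$. Write $\xi_b$ for the sign of their common prefix followed by the digit $b$. The terms from levels before $l$ cancel, so
\[
h_t-h_{t'}=10^{-l}(\xi_ae_a-\xi_{a'}e_{a'}+E),\qquad v_{t'}-v_t=10^{-l}\Big(\sum_{a\le b<a'}\xi_be_b+E'\Big),
\]
with $\|E\|_1\le2/9$ and $\|E'\|_\infty\le2/9$. Consequently,
\[
\langle h_t-h_{t'},v_{t'}-v_t\rangle\ge100^{-l}\Big(1-\frac49-\frac29-\frac4{81}\Big)\ge\gamma .
\]
It follows that $\psi_t(v_{t'},\epsilon_{t'})+\psi_{t'}(v_t,\epsilon_t)\le-r\gamma+2\sigma=-2\sigma$. On the diagonal, $\psi_t(v_t,\epsilon_t)=-\sigma$. For rounds in different stages, $|\psi_t(v_{t'},\epsilon_{t'})|\le r/2$. Since $\sigma\le r/2$ and $\sum_j\Omega_j^2\ge\Omega^2$,
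\[
f\Big(\sum_t\omega_tz_t\Big)=\sum_{t,t'}\omega_t\omega_{t'}\psi_t(v_{t'},\epsilon_{t'})\le-\sigma\sum_j\Omega_j^2+\frac r2\Big(1-\sum_j\Omega_j^2\Big)\le-\sigma+2r(1-\Omega).
\]
Thus (C1) holds with $\Lambda=2r$.

\paragraph{Verifying (C2):} Write $w_t=(\hat v,\hat\epsilon)$. Since $\epsilon_t$ is independent of $w_t$,
\[
\E\,V(w_t,\tilde z_t)=\E\,\psi_t(w_t)=-r\sum_{l=1}^L10^{-l}\,\E\big[\xi(a_1\cdots a_l)\,(\hat v-v_t)_{a_l}\big].
\]
Fix $l$ and condition on all the signs of the construction except $\xi=\xi(a_1\cdots a_l)$. The sign $\xi$ enters $v_{t'}$ only after its interval has ended, so $v_{t'}$ does not depend on it for $t'\le t$. Flipping $\xi$ therefore affects the earlier observations only through two coefficients of $\psi_{t'}$, on at most $n$ rounds. Each of these coefficients lies in $[-\frac12,\frac12]$ and changes by at most $r/5$.

By Eqn.\ \eqref{tv}, the two conditional laws of the earlier observations are within total variation $r\sqrt n$. Hence each expectation in the sum is at most $(m+1)r\sqrt n$ in absolute value, and
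\[
\E\,V(w_t,\tilde z_t)\ge-\frac{m+1}9r^2\sqrt n\ge-mr^2\sqrt n=-\frac\sigma2 .
\]

\paragraph{Analysis:} Both $n$ and $M$ are of order $\sqrt T$. We have $\sigma\ge cn^{-1/2-2\delta}$ and $\sigma/\Lambda=\gamma/8\ge cn^{-\delta}$. Proposition \ref{reduction} gives the lower bound $cT^{-1/4-\delta}-C/T$.

\subsection{H\"older Responses}

For $\alpha<1$, we use the method of two priors \citep[Section 2.7]{tsybakov}, with the sign $s$ hidden in a parity.

\paragraph{Construction:} Let $k_0=\lceil3/\delta\rceil$ and $m_0=1$. Define
\[
V(w,z)=w,\qquad\rho(z)=\sgn\Big(\prod_{i=1}^{k_0}z(i)\Big)\min_i|z(i)|^\alpha .
\]
With exponent one, this map is continuous and $1$-Lipschitz on each closed orthant, hence $1$-Lipschitz. Composing with $x\mapsto\sgn(x)|x|^\alpha$ shows that $\rho$ is $\alpha$-H\"older.

Draw $s$ uniformly. Given $s$, draw independently for each stage $j$ a vector $\xi_j$ uniformly from $\{\xi\in\{\pm1\}^{k_0}:\prod_i\xi(i)=-s\}$. Throughout stage $j$, set $z_t=r\xi_j$, where $r=T^{-\delta}/(2\sqrt n)$.

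\paragraph{Verifying (C1):} Let $z=\sum_t\omega_tz_t$. If some stage $j$ has weight at least $3/4$, then $\xi_j(i)z(i)\ge r/2$ for all $i$, and so $sf(z)\le-r^\alpha/2$. In every case, $sf(z)\le r^\alpha$. Hence (C1) holds with $\sigma=r^\alpha/2$ and $\Lambda=6r^\alpha$.

\paragraph{Verifying (C2):} Fix a stage. Let $P^\pm$ be the law of the observations of one coordinate when its mean is $\pm r$. By Eqn.\ \eqref{tv}, $\mathrm{TV}(P^+,P^-)\le2r\sqrt n=T^{-\delta}$. The difference between the laws of the whole stage under $s=-1$ and $s=1$ is the signed measure $2^{1-k_0}(P^+-P^-)^{\otimes k_0}$. Their total variation distance is therefore $\mathrm{TV}(P^+,P^-)^{k_0}\le T^{-3}$. Summing over the stages, the laws of the entire observed sequence are within $T^{-2}$. Thus $\E[sw_t]\ge-mT^{-2}\ge-\sigma/2$ for large $T$.

\paragraph{Analysis:} Both $\sigma$ and $M^{-1/2-\delta}$ are at least $cT^{-\alpha/(2+2\alpha)-\delta}$, and $\sigma/\Lambda=1/12$. The term $M^{-2}=O(T^{-2\alpha/(1+\alpha)})$ is of lower order because $\delta<\alpha/2$. Proposition \ref{reduction}, applied to the two constructions of this section, proves our main lower bound.

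\begin{theorem}\label{lb-sampled}
For every $\alpha\in(0,1]$ and $\delta>0$, there are a finite game with payoffs in $\R^5$, an $\alpha$-H\"older response, and constants $c,T_0>0$ with the following property. For every $T\ge T_0$ and every policy in the sampled model, possibly randomized, there are a closed convex set $Q$ and a fixed sequence $q_1,\dots,q_T\in Q$ such that
\[
\E\,\Err_T(Q)\ge c\,T^{-\frac{\alpha}{2+2\alpha}-\delta}.
\]
If $\alpha=1$, the response is affine.
\end{theorem}

\textbf{Remark:} Suppose that $q_t$ were revealed after each round in the game with $\alpha=1$. The learner could then apply Theorem \ref{ub} with $\tau=1$, or the policy of \citet{marinov}, to the sequence $(q_t)$. Sampling changes the average payoff by $O(T^{-1/2})$ in expectation, so the error would be $\tilde O(T^{-1/3})$. Any $\delta<1/12$ therefore separates the strict and the sampled models within one game.

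\section{Lower Bounds for Windowed Opponents}\label{window}

In the windowed model, we use one observed sequence that can be cut into windows in two ways, with conflicting targets.

\paragraph{Construction:} The core vector is $z=(\epsilon,v)\in[-1,1]^2$. If $\alpha=1$, take $V(w,z)=wv$ and $\rho(z)=\epsilon$. If $\alpha<1$, take $V(w,z)=w$ and $\rho(z)=\epsilon\,\sgn(v)|v|^\alpha$. In both cases,
\[
f(z)=\epsilon\,\sgn(v)|v|^\alpha .
\]
Let $\tau\ge2$, let $T/\tau$ be large, and put $\tau'=\lfloor\tau/2\rfloor$. Let $M$ be the largest even integer not exceeding $(T/\tau)^{2\alpha/(1+2\alpha)}$. Split the horizon into $M$ stages of lengths $n_j\in\{n,n+1\}$, where $n=\lfloor T/M\rfloor$. Define
\[
r=\frac{\tau'}{2n}\le1,\qquad r_j=\frac{\tau'}{2n_j}\in[r/2,r],\qquad\epsilon_j=(-1)^{j+1}.
\]
Draw $s$ uniformly and set $z_t=(\epsilon_j,-s\epsilon_jr_j)$ throughout stage $j$. The sum of the second coordinates up to round $t$ is $-sY(t)$. Here $Y$ is a deterministic triangle wave with values in $[0,\tau'/2]$, increments at most $r$ in absolute value, and $Y(0)=Y(T)=0$.

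Let $\tilde Y$ be the piecewise linear interpolation of the values $\tilde Y(T)=0$ and $\tilde Y(i\tau')=(-1)^iY(i\tau')$, for the integers $0\le i\le T/\tau'$. In absolute value, its slope is at most $1$ between consecutive multiples of $\tau'$, and at most $r$ on any final shorter piece. The observed vector on a round $t$ of stage $j$ is
\[
\tilde z_t=\big(\epsilon_j,\ \tilde Y(t)-\tilde Y(t-1)\big)\in[-1,1]^2 .
\]

\paragraph{Feasibility:} We have $\tilde Y=-sY$ at times $0$ and $T$. The same equality holds at the even multiples of $\tau'$ if $s=-1$, and at the odd multiples if $s=1$. Cutting at these times gives windows of length at most $2\tau'\le\tau$ on which $z_t$ and $\tilde z_t$ have equal sums.

\paragraph{Analysis:} The observed sequence does not depend on $s$, so the expectation in (C2) is zero. For (C1), let $(\epsilon,v)=\sum_t\omega_tz_t$. If some stage $j$ has weight at least $7/8$, then
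\[
\epsilon_j\epsilon\ge\frac34,\qquad-s\epsilon_jv\ge\frac78\cdot\frac r2-\frac r8=\frac{5r}{16},
\]
and so $sf(\epsilon,v)\le-r^\alpha/5$. In every case, $sf(\epsilon,v)\le r^\alpha$. Hence (C1) holds with $\sigma=r^\alpha/5$ and $\Lambda=10r^\alpha$. Both $r^\alpha$ and $M^{-1/2}$ are of order $(\tau/T)^{\alpha/(1+2\alpha)}$, and $M\le T/\tau$. Since $\delta<1$, the term $M^{-2}$ in Proposition \ref{reduction} is of lower order. We obtain the following result.

\begin{theorem}\label{lb-window}
For every $\alpha\in(0,1]$ and $\delta>0$, there are a finite game with payoffs in $\R^5$, an $\alpha$-H\"older response, and constants $c,C>0$ with the following property. For all $\tau\ge2$, all $T\ge C\tau$, and every policy in the windowed model, possibly randomized, there are a closed convex set $Q$ and a fixed sequence restricted to $Q$ with window length $\tau$ such that
\[
\E\,\Err_T(Q)\ge c\,(\tau/T)^{\frac{\alpha}{1+2\alpha}+\delta}.
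\]
If $\alpha=1$, the response is affine.
\end{theorem}

\section{Conclusion}

We have identified the optimal exponents of opportunistic approachability when the opponent's restriction is hidden by sampling or by averaging over unknown windows. Both exponents improve with the regularity of the response up to Lipschitz continuity, and further smoothness does not improve them.

Some finer questions remain. The size of our hard games grows as $\delta\to0$, and we do not know the exact exponent for a given number of actions, or for fewer than five objectives. Also, the opponent of Theorem \ref{lb-window} plays points of the simplex, as in the protocol of \citet{marinov}. Our upper bound covers pure actions, but we have not shown it to be optimal for windowed opponents who are limited to them.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{expert}}\label{expert-proof}

Unrolling Eqn.\ \eqref{backlog} shows that a pair $(p,h)\in\K_0$ belongs to $\K_t$ exactly when $\sum_{i\in I}(\langle g_i,p\rangle-h)\le\Gamma$ for all intervals $I\subseteq[t]$. Hence $\K_t$ is an $N$-dimensional polytope containing $\Delta_N\times[1,2]$. Put $\eta=1/(4\Gamma)$, and define
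\[
\bar h_t=\E_{\nu_t}[h],\qquad x_t=1-\nu_t(\K_t),\qquad\bar B_t=\E_{\nu_{t+1}}[B_t]\in[0,\Gamma].
\]
Let $\nu_t'$ be $\nu_t$ conditioned on $\K_t$, and let $\underline h_t$ be the minimum of $h$ on $\K_t$.

We first recall an estimate of \citet{kv}:
\begin{equation}\label{kv}
\E_{\nu_t'}[h-\underline h_t]\le\frac N{\eta t}.
\end{equation}
To verify it, translate a minimizer of $h$ to the origin. The sets $\beta\K_t$ then increase with $\beta>0$, and so does $\int_{\beta\K_t}e^{-h}=\beta^N\int_{\K_t}e^{-\beta h}$. Taking the logarithmic derivative at $\beta=\eta t$ gives \eqref{kv}.

\paragraph{1. Tracking the backlog:} The recursion \eqref{backlog} gives
\[
\langle g_t,p_t\rangle-\bar h_t\le\E_{\nu_t}[B_t]-\bar B_{t-1}.
\]
On $\K_{t-1}$, we have $0\le B_t\le\Gamma+3\le4\Gamma$. Therefore $\E_{\nu_t}[B_t]\le\E_{\nu_t'}[B_t]+4\Gamma x_t$. Next,
\[
\frac{d\nu_{t+1}}{d\nu_t'}=\frac{e^{-\eta(h-\underline h_t)}}{\E_{\nu_t'}[e^{-\eta(h-\underline h_t)}]}\ge1-\eta(h-\underline h_t).
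\]
Since $0\le B_t\le\Gamma$ on $\K_t$, Eqn.\ \eqref{kv} implies $\bar B_t\ge\E_{\nu_t'}[B_t]-\Gamma N/t$. Combining these bounds and summing over $t$, we obtain
\begin{equation}\label{step1}
\sum_{t=1}^n\langle g_t,p_t\rangle\le\sum_{t=1}^n(\bar h_t+4\Gamma x_t)+\Gamma+\Gamma N\ln(en).
\end{equation}

\paragraph{2. Tracking the mass:} Let $W_t=\int_{\K_t}e^{-\eta th}$ and $W_t'=\int_{\K_{t-1}}e^{-\eta th}$. Then $W_t=(1-x_t)W_t'\le e^{-x_t}W_t'$. By Jensen's inequality, $W_{t-1}=W_t'\,\E_{\nu_t}[e^{\eta h}]\ge W_t'e^{\eta\bar h_t}$. Hence
\begin{equation}\label{step2}
\sum_{t=1}^n(\bar h_t+4\Gamma x_t)\le4\Gamma\ln(W_0/W_n).
\end{equation}
Let $p^\circ$ attain the minimum in Eqn.\ \eqref{hstar}. Since $\Gamma\le n$, we have $h^\star\in[-2,1]$, and thus $(p^\circ,h^\star)\in\K_n$. By convexity, $\K_n$ contains the set
\[
\Big(1-\frac1n\Big)(p^\circ,h^\star)+\frac1n\big(\Delta_N\times[1,2]\big).
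\]
This set has volume $n^{-N}W_0/4$, and $h\le h^\star+4/n$ on it. Therefore,
\[
4\Gamma\ln(W_0/W_n)\le nh^\star+4+4\Gamma(N\ln n+\ln4).
\]
Substituting into \eqref{step2} and \eqref{step1}, and using $\Gamma\ge1$, bounds the total loss by
\[
nh^\star+\Gamma(5N\ln n+N+11)\le nh^\star+12N\Gamma\ln(en).
\]
\hfill$\square$

\subsection{Proof of Auxiliary Lemmas}\label{aux}

\begin{proof}[Proof of Lemma \ref{order}]
We use a self-similar set in a group of Heisenberg type, in which one extra coordinate cancels the contribution of a common prefix. Let $\mathsf J$ be the antisymmetric bilinear form on $\R^K$ with $\mathsf J(e_a,e_{a'})=\sgn(a'-a)$. It satisfies $|\mathsf J(v,v')|\le\|v\|_1\|v'\|_1$. Define
\[
\phi\big((v,z),(v',z')\big)=\mathsf J(v,v')+z-z'.
\]
Let $L=\lceil\log_K(2R+1)\rceil$, so that $100^L\le100(2R+1)^\delta$. If $i+R$ has the base-$K$ digits $a_1\cdots a_L$, set $x(i)=(v,z)$ with
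\[
v=\sum_l10^{-l}e_{a_l},\qquad z=\sum_{l_1<l_2}10^{-l_1-l_2}\,\mathsf J(e_{a_{l_1}},e_{a_{l_2}}).
\]
Then $\|v\|_1\le1/9$ and $|z|\le1/81$, which gives the claims about the coefficients.

Let $i<i'$, and let their digits first differ at level $l$. Write $v=w+\tilde v$ and $v'=w+\tilde v'$, where $w$ collects the levels before $l$. Accordingly, $z=z_0+\mathsf J(w,\tilde v)+\tilde z$ and $z'=z_0+\mathsf J(w,\tilde v')+\tilde z'$, where $\tilde z$ and $\tilde z'$ collect the terms with $l_1\ge l$. By antisymmetry, all terms involving $w$ cancel:
\[
\phi(x(i),x(i'))=\mathsf J(\tilde v,\tilde v')+\tilde z-\tilde z'.
\]
The vectors $10^l\tilde v$ and $10^l\tilde v'$ are within $1/9$, in the $\ell_1$ norm, of $e_{a_l}$ and $e_{a_l'}$, where $a_l<a_l'$. Hence $\mathsf J(\tilde v,\tilde v')\ge100^{-l}(1-\frac29-\frac1{81})$. Also, $|\tilde z|$ and $|\tilde z'|$ are at most $\frac19\sum_{l_1\ge l}100^{-l_1}\le100^{-l}/8$. Thus $\phi(x(i),x(i'))\ge100^{-l}/2\ge\gamma_R$.
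\end{proof}

\begin{proof}[Proof of Lemma \ref{walk}]
Consider the random walk from the origin with independent steps uniform on $\{\pm1\}^3$. Its return probabilities sum to
\[
\sum_{i\ge1}\Big(\binom{2i}i4^{-i}\Big)^3\le\sum_{i\ge1}(\pi i)^{-3/2}<\frac12 .
\]
By a union bound, each position is new with probability at least $1/2$. A stretch of $4M$ consecutive positions therefore contains at least $2M$ distinct sites in expectation, and at least $M$ with probability at least $1/3$. These events are independent for disjoint stretches. Hence the walk visits $M$ distinct sites within $k^\star=4M\lceil8\ln M\rceil$ steps, except with probability at most $(2/3)^{8\ln M}\le M^{-3}$.

Put $R=\lceil\sqrt{6k^\star\ln M}\rceil$. By Hoeffding's maximal inequality, the probability that the sup norm of the walk reaches $R$ within $k^\star$ steps is at most $6e^{-R^2/(2k^\star)}\le6M^{-3}$.

Let $k_j$ be the time at which the walk first visits its $j$th distinct site, and let $k_R$ be the first time at which its sup norm equals $R$. Define $c_j$ to be its position at time $\min(k_j,k_R)$. By optional stopping for bounded martingales, $(c_j)$ is a martingale in $\{-R,\dots,R\}^3$. With probability at least $1-7M^{-3}\ge1-M^{-2}$, we have $k_M\le k^\star<k_R$, and then $c_1,\dots,c_M$ are distinct.
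\end{proof}

\end{document}
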